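# On the Implicit Bias of SGD with Implicit Layers: One-Way Connections and Tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

The training loss of a deep equilibrium linear model does not determine its implicit layer: any softmax-normalized recurrent weights are optimal once the output matrix is adjusted. We ask which layers stochastic gradient descent (SGD) selects when the labels are noisy. For wide models with nearly white features and a target spread over many features, we prove that every layer that is stable under the small-step dynamics is *one-way*. It has no self-loops, and at least one of the two connections between any two neurons is zero. This holds for every discount factor, and SGD with small weight decay ends near such a layer from almost every initialization. For exactly white features and a discount factor below an absolute constant, exactly one connection of each pair survives, so the layer is a tournament. We also prove that almost all tournaments are attractors, and that for odd width and vanishing discount factor the flattest one is a directed ring.

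## 1 Introduction

A deep equilibrium model (Bai et al., 2019) computes the fixed point of a weight-tied layer. Kawaguchi (2021) introduced a tractable instance, the *deep equilibrium linear model*:
$$z^*=\gamma\sigma(A)z^*+\phi(x),\qquad f_\theta(x)=Bz^*.\tag{1}$$
Here $\theta=(A,B)$, $\gamma\in(0,1)$, and $\sigma$ applies the softmax to each column. He proved that gradient flow reaches a global minimum at a linear rate at any width. He left both SGD and the implicit bias of the layer to future work.

The matrix $\sigma(A)$ is a weighted directed graph on the neurons, and global convergence says nothing about it. Since $I-\gamma\sigma(A)$ is always invertible, every value of $A$ belongs to some global minimum. This leads to the question of this paper: *what graph does SGD build inside the implicit layer?*

SGD with label noise is known to drift along the global minima so as to reduce the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). For model (1), this trace is a non-convex function of a resolvent. One might expect it to favor uniform weights, which respect the symmetry of isotropic data, or one-hot columns, at which the softmax has zero derivative. We prove that, in the regime described above, neither is selected. The noise breaks the symmetry between $\sigma(A)_{ik}$ and $\sigma(A)_{ki}$ and drives at least one of them to zero. It thereby removes more than half of the recurrent weights, although nothing in the objective penalizes their number.

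Section 2 gives the limiting dynamics and explains the mechanism. Section 3 states the results, Section 4 compares them with earlier work, and Section 5 discusses their limitations. Appendix A contains the proofs.

## 2 Preliminaries

Let $\phi(x)\in\mathbb R^m$, $A\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{m_y\times m}$. We write
$$P=\sigma(A),\qquad U=I-\gamma P,\qquad G=U^{-1},\qquad \epsilon=1-\gamma,$$
so that $f_\theta(x)=BG\phi(x)$. The $k$-th column of $P$ is $p_k$, and $\mathcal P$ is the closed set of column-stochastic matrices. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_{\max}$ is the largest absolute entry.

The graph of $P\in\mathcal P$ has an edge $k\to i$ when $P_{ik}>0$. We call $P$ **one-way** if $P_{ik}P_{ki}=0$ for all $i,k$, including $i=k$. We call it a **tournament** if, in addition, $P_{ik}+P_{ki}>0$ for all $i\ne k$.

### 2.1 SGD for Deep Equilibrium Linear Models

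The clean labels are $y_i=W\phi(x_i)$, and we assume that $\Sigma=\frac1n\sum_{i=1}^n\phi(x_i)\phi(x_i)^\top$ is positive definite. The global minima of $L(\theta)=\frac1{2n}\sum_i\|f_\theta(x_i)-y_i\|^2$ form the manifold $\Gamma=\{(A,B):B=WU\}$. We consider SGD with label noise and optional weight decay $\lambda\ge0$:
$$\theta_{j+1}=(1-\lambda\eta^2)\theta_j-\eta\nabla_\theta\tfrac12\|f_{\theta_j}(x_{i_j})-y_{i_j}-\xi_j\|^2.\tag{2}$$
The indices $i_j$ are uniform. The noises $\xi_j$ are identically distributed, bounded and centered, with covariance $\varsigma^2I\succ0$. All of these variables are independent.

Put $w_i=W_{*i}/\sqrt{m_y}$ and define the **sharpness** of $P\in\mathcal P$ by
$$T(P)=\sum_{k=1}^m(G\Sigma G^\top)_{kk}\big(1+\gamma^2q(p_k)\big),\qquad q(p)=\sum_ip_i^2\Big\|w_i-\sum_jp_jw_j\Big\|^2.\tag{3}$$

**Proposition 1.** *Gradient flow on $L$ from any $\theta_0$ converges to a point $\Pi(\theta_0)\in\Gamma$. For each $t>0$, as $\eta\to0$, the iterate $\theta_{\lfloor t/\eta^2\rfloor}$ converges in probability to $\Theta(t)=(A(t),B(t))$, where*
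$$\dot\Theta=-\operatorname{grad}_\Gamma\Big(\frac{\varsigma^2m_y}{4}\,T(\sigma(A))+\frac\lambda2\|\Theta\|^2\Big),\qquad\Theta(0)=\Pi(\theta_0).\tag{4}$$

*Proof.* For $\lambda=0$ this combines results of Kawaguchi (2021) and Li et al. (2022). Appendix A.6 gives a proof that includes weight decay. ∎

### 2.2 Preliminary Observation

Take $\Sigma=I$ and $W=0$. Then
$$T(P)=\|G\|_F^2=m+2\gamma\operatorname{tr}P+\gamma^2\big(\|P\|_F^2+2\operatorname{tr}P^2\big)+O(\gamma^3).$$
Opposite weights $x=P_{ik}$ and $y=P_{ki}$ enter the second-order term as $x^2+y^2+4xy$. For fixed $x+y$, this is smallest when one of them vanishes. The term $4xy$ records a signal that returns to its neuron after two steps and reinforces that neuron's own input.

The effect requires the layer to be applied repeatedly. With a single application, $G$ is replaced by $I+\gamma P$. The sharpness is then strictly convex, and its minimizer is the symmetric matrix $(\mathbf 1\mathbf 1^\top-I)/(m-1)$.

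This expansion is not uniform in the width. If many neurons feed a single *hub*, then $\|G\|_2$ is of order $\sqrt m$ and the higher-order terms cannot be neglected. The main step of our analysis is to exclude hubs, for every $\gamma$.

## 3 Main Results

Section 3.1 shows that SGD selects one-way layers. Section 3.2 determines which ones occur for white features.

### 3.1 Analysis of the Selected Layers

#### 3.1.1 Stable Layers and Additional Notation

**Definition 1.** A matrix $P\in\mathcal P$ is *stationary* if $P_{ik}>0$ implies $\partial T/\partial P_{ik}\le\partial T/\partial P_{jk}$ for all $j$. It is *stable* if, in addition, $\frac{d^2}{dt^2}T(P+tD)|_{t=0}\ge0$ for every $D$ that has zero column sums and vanishes wherever $P$ does.

Every local minimum of $T$ on $\mathcal P$ is stable. Our hypotheses are expressed through
$$\rho=\max_{i,j}\|w_i-w_j\|^2,\qquad\delta=\max\big\{\|\Sigma-I\|_2,\ \rho\sqrt m,\ m^{-1/2}\big\}.$$
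Throughout, $c>0$ denotes a sufficiently small absolute constant.

#### 3.1.2 Main Theorems

**Theorem 1.** *Let $\gamma\in(0,1)$ and $\delta\le c\gamma(1-\gamma)^2$. Then every stable $P$ is one-way and satisfies $\|P\|_{\max}\le16\delta/(\gamma(1-\gamma))$.*

*Proof.* A maximum principle at the largest row of $G-I$ excludes hubs. Without hubs, moving weight between two opposite edges is a direction of negative curvature. See Appendix A.1. ∎

The softmax reaches the boundary of $\mathcal P$ only at infinity, where its derivative degenerates. For example, the softmax gradient vanishes at every $0/1$ matrix in $\mathcal P$. The next theorem shows that the dynamics nevertheless select stable layers. It needs no condition on $\delta$.

**Theorem 2.**

*(i) For every $\tau>0$ there is $\lambda_0>0$ such that, for each $\lambda\in(0,\lambda_0]$ and almost every $\theta_0$, the solution of (4) converges and $\lim_t\sigma(A(t))$ lies within Frobenius distance $\tau$ of a stable matrix.*

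*(ii) For $\lambda=0$ and almost every $\theta_0$, if $\sigma(A(t))$ converges, then its limit is stable.*

*Proof.* We combine the avoidance of strict saddles with an argument that recovers the sign conditions at the boundary from the sum of the logits. See Appendix A.2. ∎

**Corollary 1.** *Assume the hypothesis of Theorem 1 and let $\tau>0$. For every sufficiently small $\lambda>0$ and almost every $\theta_0$, there is a one-way $P\in\mathcal P$ such that, for all sufficiently large $t$,*
$$\lim_{\eta\to0}\Pr\Big(\big\|\sigma(A_{\lfloor t/\eta^2\rfloor})-P\big\|_F\le\tau\Big)=1.$$

*Proof.* Apply Theorem 2(i) with $\tau/2$, then Theorem 1 and Proposition 1. ∎

#### 3.1.3 Examples

For standard Gaussian features and $n\ge m$, we have $\|\Sigma-I\|_2=O(\sqrt{m/n})$ with high probability. The target $W=-I$, used in the experiments of Kawaguchi (2021, Section 4), has $\rho=2/m$. A target with independent $\mathcal N(0,1/m)$ entries has $\rho=O(\log m/m)$ with high probability. In both cases Theorem 1 applies once $m$ and $n/m$ exceed a constant depending only on $\gamma$.

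Some bound on $\rho$ is necessary. If $W=sI$ and $s\to\infty$, then $T/s^2$ converges uniformly to a nonnegative function whose zeros are exactly the $0/1$ matrices in $\mathcal P$. Hence $T$ has a local minimum near each of them, including $P=I$.

### 3.2 Understanding the Selected Layers Through Tournaments

A sparse graph can easily avoid opposite edges. For white features, however, stable layers are dense, and for small $\gamma$ they are as dense as a one-way layer can be.

**Theorem 3.** *Let $\Sigma=I$ and $\delta\le c(1-\gamma)^2$, and let $P$ be stable.*

*(i) $\|P\|_{\max}\le C_\gamma/m$, where $C_\gamma$ depends only on $\gamma$. In particular, each neuron feeds at least $m/C_\gamma$ neurons.*

*(ii) If $\gamma\le c$, then $P$ is a tournament. Each edge $k\to i$ has weight $1/\deg(k)+O((\gamma+\rho)/m)$, where $\deg(k)$ is the out-degree of $k$.*

*Proof.* We turn the bound on hubs into an entrywise bound, which makes the expansion of Section 2.2 uniform in $m$. See Appendix A.3. ∎

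Conversely, nearly every tournament can be selected, whatever the value of $\gamma$.

**Theorem 4.** *Fix $\gamma\in(0,1)$, and let $\Sigma=I$, $\rho\le m^{-1/2}$ and $m\to\infty$. A fraction $1-o(1)$ of the $2^{\binom m2}$ tournaments on the neurons are graphs of strict local minima of $T$ whose edge weights are all $(2+o(1))/m$. For $\lambda=0$, each of these minima is the limit of $\sigma(A(t))$ for a nonempty open set of initializations.*

*Proof.* We minimize $T$ near a random tournament. We then control the minimizer in mean square, next along each row and column, and finally entrywise. See Appendix A.4. ∎

Thus gradient flow on the loss always succeeds, while the slow dynamics of SGD on the same model have at least $(1-o(1))2^{\binom m2}$ attractors. Our last result identifies the flattest layer for small $\gamma$. For $m=2l+1$, the **ring** is the tournament with edges $k\to k+1,\dots,k+l\pmod m$.

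**Theorem 5.** *Let $\Sigma=I$. For each sufficiently large odd $m$ there is $\gamma_0(m)>0$ such that, if $\gamma\le\gamma_0(m)$ and $\rho\le\gamma^3$, the graph of every global minimizer of $T$ on $\mathcal P$ is the ring, up to relabeling.*

*Proof.* The second-order term forces all degrees to be equal, and the fourth-order term rewards directed 4-cycles. See Appendix A.5. ∎

## 4 Related Work

The closest work is Kawaguchi (2021), whose model we study and whose gradient estimate makes Proposition 1 global. Later convergence results cover over-parameterized nonlinear equilibrium models (Ling et al., 2023), as well as linear and single-index models without the softmax (Dandapanthula and Ramdas, 2025). Wu et al. (2024) characterize the implicit bias of diagonal linear equilibrium models, in which distinct neurons are not connected. These results concern deterministic training. To our knowledge, the connectivity that SGD selects in an implicit layer has not been characterized before.

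The reduction of label-noise SGD to sharpness minimization is due to Blanc et al. (2020), Damian et al. (2021) and Li et al. (2022). Our proof of Proposition 1 uses the projection method of Katzenberger (1991) and Li et al. (2022). Minimizing the Hessian trace is known to favor sparsity in diagonal networks (Li et al., 2022) and small nuclear norm in deep matrix factorization (Gatmiry et al., 2023). Mulayoff and Michaeli (2020) and Xu et al. (2026) also study the sharpness of deep linear networks. All of these networks are feedforward, so they have no counterpart to the term $\operatorname{tr}P^2$.

Varre et al. (2026) show that gradient flow with the logistic loss drives a value-softmax model to one-hot weights. Theorem 3 shows that label noise in a recurrent softmax layer leads instead to diffuse weights with many zeros. Our proof of Theorem 2(ii) uses the variables $e^{-a_i}$, which appear in their analysis, and the conserved sum of logits, which Agarwal et al. (2021) use for policy gradients.

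Non-reversible optima are familiar in the theory of Markov chains. For example, Hamiltonian cycles minimize the trace of the fundamental matrix (Litvak and Ejov, 2009). Our objective is different, its minimizers are dense for white features, and Theorems 1 and 3 describe all of its local minima. The count of 4-cycles used for Theorem 5 is classical (Beineke and Harary, 1965).

## 5 Conclusion

The loss of a deep equilibrium linear model is indifferent to the implicit layer, but SGD is not. Under our hypotheses, label noise eliminates hubs, self-loops and reciprocal connections. For white features and small $\gamma$, what remains is a tournament.

These results concern the limit of small step sizes, and they describe the layer rather than the predictor, which is constant on $\Gamma$. Without weight decay, we have not proved that $\sigma(A(t))$ converges from almost every initialization. We also do not claim that all stable layers are tournaments when $\gamma$ is close to one. Strongly correlated features and nonlinear activations remain open.

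## A Proofs

**Additional notation.** Let $H=G-I=\gamma PG$. The matrices $G$ and $H$ are entrywise nonnegative, with column sums $1/\epsilon$ and $\gamma/\epsilon$. Put $r=G\mathbf 1$, $R=\|r\|_\infty$, and
$$S=\operatorname{diag}\big(1+\gamma^2q(p_k)\big),\qquad N=G\Sigma G^\top,\qquad M=G^\top SG,\qquad\Lambda=G^\top SN.$$

**Derivatives of $T$.** Let $p$ be a probability vector and $\mathbf 1^\top d=0$. The vectors $\tilde w_j=w_j-\sum_ip_iw_i$ satisfy $\|\tilde w_j\|^2\le\rho$, and
$$q(p+td)=\sum_j(p_j+td_j)^2\Big\|\tilde w_j-t\sum_id_i\tilde w_i\Big\|^2.$$
With primes denoting derivatives at $t=0$, this gives
$$0\le q\le\rho\|p\|_\infty,\quad|q'|\le4\rho\|p\|_\infty\|d\|_1,\quad|q''|\le2\rho\big(\|d\|_2^2+5\|p\|_\infty\|d\|_1^2\big).\tag{5}$$

Let $D$ have zero column sums, and write $q_k=q(p_k)$. The resolvent at $P+tD$ is $G+t\gamma GDG+t^2\gamma^2GDGDG+O(t^3)$. Since $T=\operatorname{tr}(SN)$,
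$$\frac{T'}{2\gamma}=\langle\Lambda,D\rangle+\frac\gamma2\sum_kN_{kk}q_k',\tag{6}$$
$$\frac{T''}{2\gamma^2}=\operatorname{tr}(D^\top MDN)+2\operatorname{tr}(DGD\Lambda^\top)+\sum_k\Big(2\gamma(GDN)_{kk}q_k'+\tfrac12N_{kk}q_k''\Big).\tag{7}$$
Taking $D=(e_j-e_i)e_k^\top$ in (6), we see that a stationary $P$ satisfies
$$P_{ik}>0\quad\Longrightarrow\quad\Lambda_{ik}\le\Lambda_{jk}+4\gamma\rho N_{kk}\|p_k\|_\infty\quad\text{for all }j.\tag{8}$$

### A.1 Proof of Theorem 1

#### A.1.1 Excluding hubs

**Lemma 1.** *Let $\delta\le\epsilon/48$ and $\delta_0=\max\{\|\Sigma-I\|_2,m^{-1/2}\}$. If $P$ is stationary, then $\mu:=\max_i\|H_{i*}\|_2\le16\delta_0/\epsilon$.*

*Proof.* Let row $i$ attain $\mu>0$. Put $\omega=\gamma P_{i*}^\top$, $h=H_{i*}^\top=G^\top\omega$, and $v=\Lambda\omega=G^\top SG\Sigma h$. Multiplying (8) by $\omega_k$ and summing over $k$ gives
$$v_i\le v_j+\zeta\quad\text{for all }j,\qquad\zeta=4\rho\sum_k\omega_kN_{kk}\,\gamma\|p_k\|_\infty.\tag{9}$$

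We first bound $\zeta$. Let $n_k=\|G_{k*}\|_2$, so that $N_{kk}\le2n_k^2$. All terms in $H_{j*}=\sum_k\gamma P_{jk}G_{k*}$ are nonnegative. Hence $\gamma\|p_k\|_\infty n_k\le\mu$ and $\sum_k\omega_k^2n_k^2\le\mu^2$. By Cauchy–Schwarz, $\zeta\le8\rho\sqrt m\,\mu^2\le8\delta\mu^2$.

Let $\bar v$ be the mean of the entries of $v$. Take coordinate $i$ of the identity $SG\Sigma h=U^\top v$ and apply (9) twice:
$$S_{ii}(e_i+h)^\top\Sigma h=v_i-\gamma\sum_jP_{ji}v_j\le\epsilon v_i+\gamma\zeta\le\epsilon\bar v+\zeta.\tag{10}$$
Since $h_i\ge0$ and $1\le S_{ii}\le1+\delta$, the left side is at least $(1-\delta)\mu^2-2\delta_0\mu$. On the right side,
$$\bar v=\tfrac1m(G^\top Sr)^\top\Sigma h\le\tfrac1m(1+\delta)^2\|G^\top r\|_2\,\mu.$$

We have $\|r\|_1=m/\epsilon$, $\|H^\top r\|_\infty\le\gamma R/\epsilon$, and $R\le1+\sqrt m\,\mu\le\sqrt m(\delta_0+\mu)$. Splitting $G^\top r=r+H^\top r$ gives
$$\frac\epsilon m\|G^\top r\|_2\le\sqrt{\frac{\epsilon R}m}+\frac{\gamma R}{\sqrt m}\le\sqrt{\epsilon\delta_0(\delta_0+\mu)}+\gamma(\delta_0+\mu)\le\Big(1-\frac\epsilon2\Big)\mu+\frac32\delta_0.$$
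Substituting into (10) and dividing by $\mu$ yields $(\epsilon/2-12\delta)\mu\le4\delta_0$. The claim follows because $12\delta\le\epsilon/4$. ∎

#### A.1.2 Excluding self-loops and opposite edges

**Lemma 2.** *If $P$ is stable and $\kappa:=\delta/\epsilon^2+\|P\|_{\max}$ is below a suitable absolute constant, then $P$ is one-way.*

*Proof.* By Lemma 1, each row of $G$ is within Euclidean distance $O(\delta/\epsilon)$ of the corresponding row of $I$. Thus $G$, $N$, $SG$ and $SN$ equal $I$ up to entrywise errors $O(\delta/\epsilon)$. Left multiplication by $G^\top$ increases $\|\cdot\|_{\max}$ by a factor of at most $1/\epsilon$. Therefore $M$ and $\Lambda$ equal $I$ up to entrywise errors $O(\kappa)$.

If $P_{kk}>0$, then (8) with $i=k\ne j$ gives $1\le O(\kappa)$, a contradiction.

Suppose that $P_{ik}>0$ and $P_{ki}>0$ for some $i\ne k$. The direction
$$D=(e_i-p_k)e_k^\top-(e_k-p_i)e_i^\top$$
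is allowed in Definition 1, and its absolute entries sum to at most $4$. Replacing $M,N,G,\Lambda$ by $I$ therefore changes the two traces in (7) by $O(\kappa)$. The last sum in (7) has at most two nonzero terms and is $O(\rho)$ by (5). Finally, $\|D\|_F^2=2+O(\kappa)$ and $\operatorname{tr}D^2=-2+O(\kappa)$. Hence
$$\frac{T''}{2\gamma^2}=\|D\|_F^2+2\operatorname{tr}D^2+O(\kappa)=-2+O(\kappa)<0,$$
contradicting stability. ∎

Since $H\ge\gamma P$ entrywise, Lemma 1 gives $\|P\|_{\max}\le16\delta/(\gamma\epsilon)$. Under the hypothesis of Theorem 1 we then have $\kappa\le17c$, and Lemma 2 completes the proof. ∎

### A.2 Proof of Theorem 2

Use $A$ as the coordinate on $\Gamma$. After rescaling time and $\lambda$, the potential in (4) is
$$\mathcal F=T+\tfrac\lambda2\|WU\|_F^2+\tfrac\lambda2\|A\|_F^2.$$
We use two standard results.

- A bounded trajectory of an analytic gradient flow, in an analytic metric, converges (Łojasiewicz, 1984).
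- For a $C^1$ diffeomorphism, the points that converge to fixed points with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019). We apply this to time-one maps.

The map $\Pi$ is a submersion near $\Gamma$ (Appendix A.6). It is constant along the gradient flow of $L$, so it is a submersion everywhere. Null sets in $\Gamma$ therefore pull back to null sets of initializations. The same holds for the submersion $\sigma$.

Below, $a$ and $p$ denote corresponding columns of $A$ and $P$. We write $g$ for the gradient of $T+\frac\lambda2\|WU\|_F^2$ with respect to $p$, and $\bar g=p^\top g$. The constants in this subsection do not depend on $\lambda\le1$.

#### A.2.1 Proof of (i)

For $\lambda>0$, the function $\mathcal F$ is coercive. Hence almost every trajectory converges to a critical point with positive semidefinite Hessian. By compactness of $\mathcal P$, it suffices to take a sequence of such points with $\lambda\to0$ and $\sigma(A)\to P^*$, and to show that $P^*$ is stable.

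Criticality reads
$$p_i(g_i-\bar g)+\lambda a_i=0.\tag{11}$$
Thus $\lambda|a_i|\le Cp_i$, and summing (11) gives $\sum_ia_i=0$. It follows that $\max_ia_i\ge0$ and $p_i\le e^{a_i}$. Any $a_i\le-1$ therefore satisfies $|a_i|\le\log(C/\lambda)$. Since the logits sum to zero, $\lambda\|A\|_F\to0$. By (11), in the limit $g_i=\bar g$ on the support of the column.

Suppose that $g_i-\bar g$ has a negative limit for some $i$. Then $p_i\to0$ and eventually $a_i>0$, by (11). The condition
$$0\le\partial_{a_i}^2\mathcal F=p_i(g_i-\bar g)+O(p_i^2)+\lambda$$
gives $p_i=O(\lambda)$. Every $j$ with $a_j<0$ has $p_j<p_i$, so $|a_j|\le Cp_j/\lambda=O(1)$. As the logits sum to zero, the whole column $a$ is bounded. This contradicts $p_i\to0$, so $P^*$ is stationary.

Let $D$ be allowed at $P^*$ in Definition 1, and consider the curve $A_{ik}+\log(1+tD_{ik}/\sigma(A)_{ik})$. Its softmax is $\sigma(A)+tD$, and its first two derivatives at $t=0$ stay bounded along the sequence. The second derivative of $\mathcal F$ on this curve is nonnegative and equals $T''+O(\lambda+\lambda\|A\|_F)$. Passing to the limit shows that $P^*$ is stable.

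#### A.2.2 Proof of (ii)

Let $J=\operatorname{diag}(p)-pp^\top$. On $\Gamma$, the corresponding column of $B$ varies by $-\gamma WJ\,da$. Hence (4) becomes
$$\dot a=-(I+\gamma^2JW^\top WJ)^{-1}Jg,\qquad\dot p=J\dot a.\tag{12}$$
The second equation defines a smooth vector field near $\mathcal P$ in its affine hull. It preserves each face, and in the interior of each face it is a Riemannian gradient flow of $T$. Its equilibria are the points where $Jg=0$ in every column.

Suppose that $\sigma(A(t))\to P^*$. Then $P^*$ is an equilibrium, so $\dot a\to0$. Write $\dot a=-J\tilde g$, where $\tilde g=g+\gamma^2W^\top WJ\dot a$ has the same limit as $g$. Then $\sum_ja_j$ is constant, and with $Z=\sum_je^{a_j}$,
$$\frac d{dt}e^{-a_j}=\frac{\tilde g_j-p^\top\tilde g}{Z}.$$
If $g_i<\bar g$ at $P^*$, the positivity of $e^{-a_i}$ forces $\int_0^\infty dt/Z<\infty$. Every $e^{-a_j}$ is then bounded. Since $\sum_ja_j$ is constant, $a$ and $Z$ are bounded, which contradicts the finiteness of the integral. Thus $P^*$ is stationary.

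If $P^*$ is not stable, the linearization of (12) along its face has a positive eigenvalue. Only a null set of initializations converges to such points. ∎

### A.3 Proof of Theorem 3

Here the constants $C$ depend only on a lower bound for $\epsilon$. In particular, they are absolute in part (ii).

**Proof of (i).** Lemma 1 gives $\mu\le16/(\epsilon\sqrt m)$, so $R\le C$ and $N_{kk}\le2$. Since $\Sigma=I$, we have $\Lambda\ge G\ge I+\gamma P$ entrywise. Apply (8) to the largest entry of column $k$ and average over $j\ne k$. Using $8\rho\le1/2$, we get
$$\frac\gamma2\|p_k\|_\infty\le\frac{\sum_j\Lambda_{jk}-1}{m-1}=\frac{(GG^\top Sr)_k-1}{m-1}.$$
Now $G^\top Sr=Sr+H^\top Sr\le r+C\gamma\mathbf 1$ and $(Gr)_k\le r_k+R(r_k-1)$. Therefore
$$\gamma\|p_k\|_\infty\le C(r_k-1+\gamma)/m.\tag{13}$$
Summing over $k$ and using $\sum_k(r_k-1)=m\gamma/\epsilon$ gives $\sum_k\|p_k\|_\infty\le C$. Hence $r_i-1=\gamma(Pr)_i\le C\gamma$ for every $i$. Substituting this into (13) proves (i).

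**Proof of (ii).** By (i) and Lemma 2, $P$ is one-way. The norm $m\|\cdot\|_{\max}$ is submultiplicative. In this norm all positive powers of $P$ are bounded by $C$, because their columns are averages of columns of $P$. Thus $H=\gamma P+O(\gamma^2)$ in this norm, and $S-I=O(\gamma^2)$ by (5). Expanding $\Lambda=G^\top SGG^\top$ gives
$$\Lambda_{ik}=\gamma(P_{ik}+2P_{ki})+O(\gamma^2/m)\qquad(i\ne k).$$
So (8) implies that, whenever $P_{ik}>0$ and $j\ne k$,
$$P_{ik}\le P_{jk}+2P_{kj}+O\big((\gamma+\rho)/m\big).$$
Choosing $i$ with $P_{ik}\ge1/m$ shows that $P_{jk}+2P_{kj}>0$, so $P$ is a tournament. If also $P_{jk}>0$, then $P_{kj}=0$. Hence the nonzero entries of a column differ by $O((\gamma+\rho)/m)$. They sum to one, which gives the stated weights. ∎

### A.4 Proof of Theorem 4

Constants may depend on $\gamma$, and all $o(\cdot)$ terms are uniform in the indices. Put $E=\frac1m\mathbf 1\mathbf 1^\top$ and $\alpha=\epsilon^{-2}-1$.

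Let $X$ be the adjacency matrix of a uniformly random tournament, and let $K_0=\frac2mX-E$. By Hoeffding's inequality and a union bound, the following hold with probability $1-o(1)$:

- all row and column sums of $X$ are $(\frac12+o(1))m$;
- all off-diagonal entries of $K_0^2$, $K_0K_0^\top$ and $K_0^\top K_0$ are $o(1/m)$.

Fix such an $X$. Then $\|K_0\|_2^2\le\|K_0K_0^\top\|_F=o(1)$. For a small constant $\beta=\beta(\gamma)\in(0,1)$, let $\mathcal Q$ be the compact convex set of those $P\in\mathcal P$ that have the form
$$P_{ik}=X_{ik}(2+t_{ik})/m,\qquad|t_{ik}|\le\beta.$$
We set $t_{ik}=0$ where $X_{ik}=0$. Normalizing the columns of $X$ gives a point $P_0\in\mathcal Q$ with all $t_{ik}=o(1)$.

For $P\in\mathcal Q$, put $K=P-E$, $u=K\mathbf 1$ and $F=(I-\gamma K)^{-1}$. Then $\|K\|_2\le\beta+o(1)$. Since $EK=0$, we have $U=(I-\gamma E)(I-\gamma K)$, and hence $G=F(I+\frac\gamma\epsilon E)$.

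#### A.4.1 Expanding the gradient

Suppose that $P\in\mathcal Q$ and $\|K\|_2=o(1)$. We have $F^\top\mathbf 1=\mathbf 1$ and $F\mathbf 1=\mathbf 1+\gamma Fu$. Up to a matrix whose entries depend only on the column index, $G^\top GG^\top$ therefore equals
$$F^\top FF^\top+\frac{\alpha\gamma}m(F^\top Fu)(\mathbf 1+\gamma Fu)^\top.$$

The rows and columns of $K$ have Euclidean norm $O(m^{-1/2})$, and $\|u\|_2=o(\sqrt m)$. Hence $Fu$ and $F^\top Fu$ equal $u+o(1)$ entrywise. Likewise, the terms of degree at least three in the power series of $F^\top FF^\top$ contribute $o(1/m)$ to each entry. By (5), the matrix $S-I$ and the $q$-terms in (6) contribute $O(\rho/m)$. We obtain, for some numbers $b_k$,
$$\frac m{2\gamma^2}\frac{\partial T}{\partial P_{ik}}=b_k+\frac m\gamma\mathbb 1\{i=k\}+m(P_{ik}+2P_{ki})+\gamma mQ_{ik}+\alpha u_i(1+\gamma u_k)+o(1).\tag{14}$$
Here $Q$ is a fixed linear combination of products of two factors from $\{K,K^\top\}$. The entries of $mQ$ are bounded, and their mean square along each row and each column is $o(1)$.

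#### A.4.2 Locating the minimizer in mean square

Let $D$ be supported on $X$ with zero column sums. Then $ED=0$ and $\operatorname{tr}D^2=0$. Throughout $\mathcal Q$ we have $\|G-I-\frac\gamma\epsilon E\|_2=O(\beta)$ and $\|S-I\|_2=o(1)$. By (5), the last sum in (7) is $O(\rho)\|D\|_F^2$. Thus, for small $\beta$ and large $m$,
$$\frac{T''}{2\gamma^2}=\operatorname{tr}\big(D^\top D(I+\alpha E)\big)+O(\beta)\|D\|_F^2\ge\tfrac12\|D\|_F^2.\tag{15}$$

At $P_0$ we have $u_i=o(1)$, and $mQ_{ik}=o(1)$ for $i\ne k$. So (14) gives $|T'|\le o(1)\|D\|_F$ at $P_0$. By (15), the minimizer $P$ of $T$ on $\mathcal Q$ satisfies $\|P-P_0\|_F=o(1)$. In particular $\|K\|_2=o(1)$, and (14) holds at $P$.

#### A.4.3 Locating the minimizer entrywise

Let $[\cdot]$ denote projection onto $[-\beta,\beta]$. By (14), the optimality conditions on $\mathcal Q$ give numbers $\nu_k$ such that, on the support of $X$,
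$$t_{ik}=\big[\nu_k-\alpha u_i(1+\gamma u_k)-\gamma mQ_{ik}+o(1)\big].\tag{16}$$

First sum (16) over column $k$. We have $\frac1m\sum_it_{ik}=o(1)$, and $u$ is bounded with mean square $o(1)$. Hence $[\nu_k]=o(1)$, and so $\nu_k=o(1)$.

Next sum (16) over row $i$:
$$u_i=\frac1m\sum_kt_{ik}+o(1)=-\tfrac12[\alpha u_i]+o(1).$$
Since $\alpha>0$, this forces $u_i=o(1)$.

By (16), the $t_{ik}$ now have mean square $o(1)$ along each row and each column. Equivalently, the rows and columns of $K-K_0$ have norm $o(m^{-1/2})$. Our choice of $X$ then gives $mQ_{ik}=o(1)$ for $i\ne k$. A final use of (16) gives $t_{ik}=o(1)$.

#### A.4.4 Putting the results together

The constraints $|t_{ik}|\le\beta$ are inactive, so the gradient is constant on the support of each column. The right side of (14) is $b_k+2+o(1)$ on the support and at least $b_k+4-o(1)$ off it. This strict gap and (15) are second-order sufficient conditions for a strict local minimum on $\mathcal P$.

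By the same gap, any equilibrium of (12) close to $P$ has support $X$, and it then equals $P$ by (15). Since $T$ decreases along (12), LaSalle's invariance principle shows that $P$ attracts a neighborhood in $\mathcal P$. The corresponding initializations form a nonempty open set. ∎

### A.5 Proof of Theorem 5

Fix $m=2l+1$ and let $\gamma\to0$. Constants may depend on $m$. By Theorem 3, every global minimizer is a tournament. For a tournament $P$ we have $\operatorname{tr}P=\operatorname{tr}P^2=0$. Also
$$\|G\|_F^2=m+\tfrac12\|H+H^\top\|_F^2+\operatorname{tr}(2H-H^2),\qquad2H-H^2=\sum_{j\ge1}(3-j)\gamma^jP^j.$$

The diagonal entries of $H$ are $O(\gamma^3)$, and the off-diagonal entries of $H+H^\top$ sum to $2(m\gamma/\epsilon-\operatorname{tr}H)$. Let $V\ge0$ be half the sum of the squared deviations of these off-diagonal entries from their mean. Since $T=\|G\|_F^2+O(\gamma^2\rho)$,
$$T=m+\frac{2m\gamma^2}{(m-1)\epsilon^2}+V-\gamma^4\Big(\operatorname{tr}P^4+\frac4{m-1}\operatorname{tr}P^3\Big)+O(\gamma^5).\tag{17}$$

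Let $X$ be the adjacency matrix of the ring and $P_0=X/l$. Define the circulant matrix $P_1$ by
$$(P_1)_{ik}=X_{ik}\big(b-(P_0^2)_{ik}-(P_0^2)_{ki}\big),$$
with $b$ chosen so that its columns sum to zero. At $P_0+\gamma P_1\in\mathcal P$, the off-diagonal entries of $H+H^\top$ agree up to $O(\gamma^3)$. Thus $V=O(\gamma^6)$ there.

Take any sequence of global minimizers with $\gamma\to0$. Pass to a subsequence with a fixed support $Y$ and a limit $P^*$. Comparison with $P_0+\gamma P_1$ in (17) gives $V=O(\gamma^4)$, so $P^*+P^{*\top}$ is constant off the diagonal. Hence $P^*=Y/l$, and all degrees of $Y$ equal $l$. Every such regular tournament has $\binom m3-m\binom l2$ directed triangles, so $\operatorname{tr}Y^3=\operatorname{tr}X^3$. The same comparison now gives $\operatorname{tr}Y^4\ge\operatorname{tr}X^4$.

Four vertices span exactly one directed 4-cycle if they contain neither a source nor a sink, and none otherwise. They contain both exactly when they are transitive. If $n_{\mathrm{tr}}$ is the number of transitive 4-sets, then
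$$\tfrac14\operatorname{tr}Y^4=\binom m4-2m\binom l3+n_{\mathrm{tr}}.$$
Counting by the source, or by the sink, shows that $n_{\mathrm{tr}}\le m\binom l3$. Equality holds exactly when every out-neighborhood and every in-neighborhood is transitive. The ring attains equality, so $Y$ does too.

A tournament with this property has a cyclic ordering in which the out-neighbors of each vertex are the vertices immediately following it (Brouwer, 1980). Since all degrees equal $l$, the tournament $Y$ is the ring. The sequence was arbitrary, which proves the theorem. ∎

### A.6 Proof of Proposition 1

**The limit map.** We have $\nabla_BL=(BG-W)\Sigma G^\top$ and $\|U\|_2^2\le m(1+\gamma)^2$. As in Kawaguchi (2021), this gives $\|\nabla L\|^2\ge c_1L$ everywhere, with $c_1=2\lambda_{\min}(\Sigma)/(m(1+\gamma)^2)$. Gradient flow therefore has finite length, and
$$\|\theta-\Pi(\theta)\|\le2\sqrt{L(\theta)/c_1}.\tag{18}$$

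On $\Gamma$, the rank of $\nabla^2L$ equals the codimension of $\Gamma$. Under this condition $\Pi$ is $C^2$ (Falconer, 1983), and its derivative on $\Gamma$ is the orthogonal projection onto the tangent space (Li et al., 2022, Section 4.2). Expand the identity $\partial\Pi\,\nabla L=0$ to second order at a point of $\Gamma$ and take the trace. This gives
$$\partial^2\Pi[\nabla^2L]=-\tfrac12\partial\Pi\,\nabla\operatorname{tr}\nabla^2L\quad\text{on }\Gamma.\tag{19}$$

Also on $\Gamma$, we have $\operatorname{tr}\nabla^2L=\frac1n\sum_i\|\partial_\theta f_\theta(x_i)\|_F^2$. The derivative of $f_\theta(x)$ in $B$ has squared norm $m_y\|G\phi(x)\|^2$. Its derivative in column $k$ of $A$ is $\gamma(G\phi(x))_kW(\operatorname{diag}(p_k)-p_kp_k^\top)$. Hence $\operatorname{tr}\nabla^2L=m_yT$ on $\Gamma$.

**The loss stays small.** Equation (4) is the gradient flow of a nonnegative smooth function on a closed submanifold, so its solution exists for all time. Fix $t>0$ and $\ell>L(\theta_0)$. Stop SGD when $L_j:=L(\theta_j)>\ell$, when $\|\Pi(\theta_j)-\Theta(j\eta^2)\|>1$, or when $j=\lfloor t/\eta^2\rfloor$.

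By (18), the iterates lie in a compact set until they are stopped. There $\|\nabla L\|^2\le CL$, and Taylor's formula gives
$$\mathbb E_jL_{j+1}\le(1-c_1\eta)L_j+C\eta^2,\qquad\mathbb E_j(L_{j+1}-L_j)^2\le C(\eta^2L_j+\eta^4).$$
Together these imply $\mathbb E_jL_{j+1}^2\le L_j^2+C\eta^3$. The probability of the first stopping event is therefore at most $(L(\theta_0)^2+Ct\eta)/\ell^2$. The first inequality also gives
$$\mathbb E\big[L_j\mathbb 1\{\text{not stopped before }j\}\big]\le e^{-c_1\eta j}L(\theta_0)+C\eta.\tag{20}$$

**The projected iterates.** The stochastic gradient in (2) has mean $\nabla L$ and a continuous second-moment matrix $\Omega(\theta)$. On $\Gamma$, it is normal to $\Gamma$ and $\Omega=\varsigma^2\nabla^2L$. By Taylor's formula and (18), the increment $\Pi(\theta_{j+1})-\Pi(\theta_j)$ has conditional variance $O(\eta^2L_j+\eta^4)$. Its conditional mean is $\eta^2\psi(\theta_j)+o(\eta^2)$, where
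$$\psi(\theta)=\tfrac12\partial^2\Pi[\Omega(\theta)]-\lambda\,\partial\Pi\,\theta.$$
By (19), the restriction of $\psi$ to $\Gamma$ is the vector field in (4).

By (20), the variances sum to $O(\eta)$ in expectation, so the martingale part vanishes uniformly by Doob's inequality. By (18), (20) and uniform continuity, $\eta^2\sum_j\|\psi(\theta_j)-\psi(\Pi(\theta_j))\|\to0$ in mean. Grönwall's inequality now shows that $\Pi(\theta_j)-\Theta(j\eta^2)\to0$ in probability, uniformly up to the stopping time. In particular, the probability of the second stopping event tends to zero.

Finally, (18) and (20) let us replace $\Pi(\theta_j)$ by $\theta_j$ at $j=\lfloor t/\eta^2\rfloor$. Letting $\eta\to0$ and then $\ell\to\infty$ completes the proof. ∎
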